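# Consistency of Relabeled Principal Components for Dependent HDLSS Data at Typical Spike Strengths

Claude

*Autonomous unpublished manuscript*

**Abstract** When the $i$-th sample eigenvector is inconsistent, has principal component analysis lost the $i$-th direction, or only given it the wrong number? We study this for $n\le d$ observations, $n\to\infty$, with finitely many spikes $a_id^{\alpha_i}$, bounded remaining eigenvalues, and arbitrarily dependent sphered variables. Under bounded fourth moments, the known condition for consistency is $n\gg d^{2(1-\alpha_i)}$. We show that *some* sample eigenvector is consistent as soon as $n\gg d^{3(1-\alpha_i)/2}$, for all constants $a_i$ outside a set of vanishing measure. Given a bound on the moments, a simple rule identifies it. We obtain the corresponding condition when the spike scores have $p>2$ moments and the other scores have $q\ge2$ moments. It is sharp for one spike with $\alpha_1<1$ and $n\gg d^{1-\alpha_1}$. For $p=q>10$ a second exponent appears, caused by dependence. The exceptional set of constants cannot be dispensed with.

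**Key Words:** Consistency; Dual covariance matrix; HDLSS; Moment conditions; Principal component analysis; Sample size; Spectral averaging.

## 1. Introduction

Principal Component Analysis (PCA) numbers its components by sample variance, and consistency theorems compare the $i$-th sample component with the $i$-th population component. In High Dimension, Low Sample Size (HDLSS) data, one unusually long observation can produce a sample eigenvalue larger than a population spike. A consistency theorem can therefore fail for two reasons. The Principal Component (PC) direction may be spread over many sample eigenvectors, or it may be intact and stand further down the list. This paper separates the two.

For Gaussian spiked models, the behavior of sample eigenvectors is described by Paul (2007), Nadler (2008) and Johnstone and Lu (2009). Jung and Marron (2009) treat fixed $n$, and Shen et al. (2016) connect the different regimes. Yata and Aoshima (2009) assume only that the sphered variables have bounded fourth moments. For a spike of order $d^\alpha$, they prove consistency when $d^{2-2\alpha}/n\to0$, and they relax this to $d^{1-\alpha}/n\to0$ under independence.

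Yata and Aoshima (2013) extend that analysis to more general spectra. Jirak and Wahl (2023) develop a relative perturbation theory under the same type of moment assumption. In the present model their relative rank condition again requires $n$ of order $d^{2-2\alpha}$, up to a logarithm, and they show that the condition is optimal for their bounds. Dinh et al. (2026) allow an effective rank of order $o(n)$, but assume concentration of quadratic forms, which excludes long observations.

These results keep the labels fixed. Nadakuditi (2013) observed that a middle component can be informative when its eigenvalue lies in a macroscopic gap of the noise spectrum. We assume no gap, and the spike may be surrounded by a growing number of noise eigenvalues. The mixing of one state with many others has been studied in physics for explicit ensembles of background levels; see Kohler et al. (2010) and Aizenman et al. (2015). Under arbitrary dependence no description of the levels is available.

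We find a sample size condition, sharp over the whole moment class, under which some sample PC is consistent at typical spike strengths. Under fourth moments its exponent is $3(1-\alpha)/2$, halfway between the two exponents of Yata and Aoshima (2009). For high moments the condition has a second term, which can be omitted if the moments are bounded in all directions. The proof combines the spectral averaging of Simon and Wolff (1986) with an estimate of how much of a score vector can lie in the large eigenspaces of the noise (Lemmas 4 and 5).

Our subject is the ordinary sample covariance matrix. The lower bounds do not concern estimators that modify it, such as those of Yata and Aoshima (2013) or Minsker (2018).

## 2. HDLSS setting

Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$ have independent and identically distributed columns
$$\mathbf x_k=\sum_{s=1}^d\lambda_s^{1/2}z_{sk}h_s .$$
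Here $h_1,\dots,h_d$ is an orthonormal basis, and $(z_{1k},\dots,z_{dk})$ has mean zero and identity covariance. Its law may change with $d$. Write $\mathbf Z=(z_{sk})$ and $\mathbf z_s=(z_{s1},\dots,z_{sn})^T$. Throughout, $n=n(d)\le d$ and $n\to\infty$ as $d\to\infty$.

We use the model of Yata and Aoshima (2009),
$$\lambda_i=a_id^{\alpha_i}\quad(i\le m),\qquad \lambda_s=c_s\quad(s>m),\tag{1}$$
with $m$ fixed and constants $\alpha_1\ge\dots\ge\alpha_m>0$ and $c_{m+1}\ge c_{m+2}\ge\dots\ge0$. The vector $a=(a_1,\dots,a_m)$ is *admissible* if its entries are positive and $a_i>a_{i+1}$ whenever $\alpha_i=\alpha_{i+1}$. We call $w_k=\sum_{s>m}\lambda_s^{1/2}z_{sk}h_s$ the noise.

For fixed $2<p\le\infty$, $2\le q<\infty$ and $M<\infty$, we assume
$$\|z_{ik}\|_{L^p}\le M\quad(i\le m),\qquad \|z_{sk}\|_{L^q}\le M\quad(s>m).\tag{2}$$
Nothing is assumed about the dependence within a column. The fourth moment setting is $p=q=4$. When $q=2$, (2) places no further restriction on the noise.

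Let $\mathbf S=n^{-1}\mathbf X\mathbf X^T$ have eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ and orthonormal eigenvectors $\hat h_j$. For $\hat\lambda_j>0$, the vector $\hat u_j=(n\hat\lambda_j)^{-1/2}\mathbf X^T\hat h_j$ is a unit eigenvector of the dual matrix $\mathbf S_D=n^{-1}\mathbf X^T\mathbf X$, and
$$h_i^T\hat h_j=(\lambda_i/\hat\lambda_j)^{1/2}\,n^{-1/2}\mathbf z_i^T\hat u_j .\tag{3}$$
Let $j_i$ maximize $|h_i^T\hat h_j|$ over $j$, and put
$$\Theta_i=\arccos|h_i^T\hat h_{j_i}| .$$
Thus $\Theta_i\to0$ says that some sample PC direction is consistent for $h_i$, and $\Theta_i\to\pi/2$ says that all of them are strongly inconsistent.

Fix everything except $a$, including the laws of $\mathbf Z$. We say that a convergence holds **for typical $a$** if it holds in probability whenever $a$ is drawn, independently of $\mathbf Z$, from a fixed probability density on the admissible set. Equivalently, for each $\varepsilon>0$, those $a$ in a given bounded set at which an error above $\varepsilon$ has probability above $\varepsilon$ form a set whose Lebesgue measure tends to zero. This set may move with $d$.

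## 3. Consistency of PC directions up to relabeling

Put $\delta_i=d^{1-\alpha_i}/n$, so that the condition for independent variables reads $\delta_i\to0$.

**Theorem 1.** *Assume (1) and (2), and let $i\le m$. For typical $a$,*
$$\Theta_i\to0\qquad\text{and}\qquad \hat\lambda_{j_i}/\lambda_i\to1\tag{4}$$
*if both of the following hold:*

*(i) $n\,\delta_i^{\,q(1-1/p)}\to0$;*

*(ii) $n\,\delta_i^{\,q/2+2}\,d^{-2\alpha_i}\to0$.*

**Corollary 1.** *If $q(1-2/p)\le8$, then (i) implies (ii). In particular, (4) holds for typical $a$ in each of these cases:*

*(a) $p=q=4$ and $d^{3(1-\alpha_i)/2}/n\to0$;*

*(b) $p=4$, $q=2$ and $d^{3(1-\alpha_i)}/n\to0$.*

**Corollary 2.** *Suppose also that $\|y^Tw_k\|_{L^p}\le M$ for every unit vector $y$. Then Theorem 1 holds without condition (ii).*

**Remark 1.** The condition $d^{2-2\alpha_i}/n\to0$ is compatible with $n\le d$ only for $\alpha_i>1/2$. Corollary 1(a) reaches every $\alpha_i>1/3$. Corollary 1(b) needs no noise moment beyond the covariance.

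**Remark 2.** The two conditions have the following meaning. Up to about $n\delta_i^{q/2}$ observations are long enough to produce eigenvalues comparable to $\lambda_i$. The direction $h_i$ survives if this number, multiplied by the share of $\|\mathbf z_i\|^2$ lying in the corresponding dual eigenspace, is small.

The scores of the long observations contribute a share of order at most $\delta_i^{q/2-q/p}$, which gives (i). The ordinary observations can also couple $h_i$ to a noise direction along which the long observations are large. This contributes $\delta_i^2d^{-2\alpha_i}$ and gives (ii).

**Remark 3.** Take multivariate $t$ data with $\nu>2$ degrees of freedom, $m=1$, $c_s=1$ and $n=\lceil d^\gamma\rceil\le d$. Suppose that
$$(1-\alpha_1)\frac{\nu-1}{\nu-2}<\gamma<(1-\alpha_1)\frac{\nu}{\nu-2}.$$
Corollary 2, with $p=q$ slightly below $\nu$, gives (4) for typical $a$. However, $\hat\lambda_1\ge\max_k\|w_k\|^2/n$, which has order $dn^{2/\nu-1}\gg\lambda_1$. So the first sample PC is strongly inconsistent while a later one is consistent.

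## 4. Labels and principal component scores

The index $j_i$ is defined through the unknown $h_i$. It can be recovered because the intruding dual eigenvectors are concentrated on few observations. Localization is a familiar diagnostic for eigenvectors; see Plerou et al. (1999).

Fix $0<\theta<M^{-p/(p-2)}$, reading $p/(p-2)$ as $1$ when $p=\infty$. Retain the indices $j$ for which
$$\hat\lambda_j>0\qquad\text{and}\qquad n^{-1/2}\sum_{k=1}^n|\hat u_{jk}|\ge\theta,$$
and list them as $\hat\jmath_1<\hat\jmath_2<\cdots$. The rule uses neither $m$ nor the $\alpha_i$. The population and sample scores are $s_{ik}=h_i^T\mathbf x_k$ and $\hat s_{jk}=\hat h_j^T\mathbf x_k$.

**Theorem 2.** *Under the assumptions of Theorem 1 or of Corollary 2, the following holds for typical $a$. With probability tending to one, $\hat\jmath_i$ exists and equals $j_i$. With the sign chosen so that $h_i^T\hat h_{\hat\jmath_i}\ge0$,*
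$$\frac1{n\lambda_i}\sum_{k=1}^n(\hat s_{\hat\jmath_ik}-s_{ik})^2\to0 .$$

The $i$-th retained component therefore estimates the $i$-th eigenvalue, direction and scores consistently.

## 5. Sharpness of the conditions

In this section $m=1$, $\alpha=\alpha_1\in(0,1)$, all $c_s=1$, and $\delta=\delta_1\to0$. Put
$$\kappa_d=n\delta^{q(1-1/p)}+n\delta^{q/2+2}d^{-2\alpha}.\tag{5}$$

**Theorem 3.** *If $\kappa_d\not\to0$, there are laws of $\mathbf Z$ satisfying (2), with $M$ depending only on $q$, such that $\Theta_1$ does not tend to zero in probability under any density for $a_1$. If $\kappa_d\to\infty$, these laws give $\Theta_1\to\pi/2$ for typical $a$.*

**Corollary 3.** *Let $p=q>2$ and $n=\lceil d^\gamma\rceil$ with $1-\alpha<\gamma\le1$. Then $\Theta_1\to0$ for typical $a$, under every sequence of laws satisfying (2) for some $M$, if and only if*
$$\gamma>\max\left\{\frac{(1-\alpha)(q-1)}{q-2},\ \frac{(1-\alpha)(q+4)-4\alpha}{q+2}\right\}.$$

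**Remark 4.** The second exponent exceeds the first and is less than one exactly when
$$\frac2{q+8}<\alpha<\frac{q-6}{5q-14}\qquad\text{and}\qquad q>10 .$$
By Corollary 2, it is the price of bounding moments only along the eigenvectors.

The last theorem shows that "typical" cannot be replaced by "every".

**Theorem 4.** *Fix $a_1>0$ and suppose that $n\delta^{q/2}\to\infty$. There are laws of $\mathbf Z$, depending on $a_1$ and satisfying (2) with $p=\infty$ and some $M$, for which $\Theta_1\to\pi/2$ in probability at this value of $a_1$.*

**Remark 5.** For $q=4$ we have $n\delta^{q/2}=d^{2-2\alpha}/n$. So at a prescribed spike strength, the exponent of Yata and Aoshima (2009) cannot be lowered even if relabeling is allowed.

## Appendix

We use three published results besides elementary inequalities.

*Spectral averaging* (Simon and Wolff, 1986; Simon, 2005, Theorem 11.8). Let $Q$ be symmetric and $v\ne0$. If $\sigma_\mu$ is the spectral measure of $Q+\mu vv^T$ at $v$, then $\int_{\mathbb R}\sigma_\mu\,d\mu$ is Lebesgue measure.

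*Matrix Chernoff bound* (Tropp, 2012). Let $A$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\tau$, with $\|\mathbb EA\|\le\epsilon$. Then
$$\mathbb P(\|A\|\ge t)\le d\,(e\epsilon/t)^{t/\tau}\qquad(t\ge e\epsilon).\tag{6}$$

*Efron–Stein inequality* (Boucheron et al., 2013, Theorem 3.1, applied to each coordinate). If $F$ is a vector-valued function of independent observations and $F_{(k)}$ does not depend on the $k$-th one, then $\mathbb E\|F-\mathbb EF\|^2\le\sum_k\mathbb E\|F-F_{(k)}\|^2$.

Fix $i\le m$ and a constant $a_0>0$. Write $\delta=\delta_i$ and $\ell=a_0d^{\alpha_i}$. We take $d$ large, and $C$ denotes constants independent of $d$. For $l\le m$ put
$$v_l=n^{-1/2}\mathbf z_l,\qquad \xi_k=(n\ell)^{-1/2}w_k,\qquad T_k=\|\xi_k\|^2,\qquad \Xi=[\xi_1,\dots,\xi_n],$$
$$W=\Xi\Xi^T,\qquad U=\Xi^T\Xi,\qquad b_l=\Xi v_l,\qquad B=[b_1,\dots,b_m],\qquad G=(v_l^Tv_{l'}).$$
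None of these depends on $a$. Let $\mu_l=\lambda_l/\ell$, $D=\operatorname{diag}(\mu_1,\dots,\mu_m)$ and $t_j=\hat\lambda_j/\ell$. Splitting $\mathbb R^d$ into spike and noise coordinates gives
$$\mathbf S/\ell=\begin{pmatrix}D^{1/2}GD^{1/2}&D^{1/2}B^T\\ BD^{1/2}&W\end{pmatrix}.$$
Put $\beta=\|G-I\|+\|B\|$. Given the data, let $J$ be a random index equal to $j$ with probability $(h_i^T\hat h_j)^2$.

Let $\epsilon=\max(c_{m+1},1)/\ell$. We drop the index $k$ for a generic observation. The model, Minkowski's inequality and $n\le d$ give
$$n\,\mathbb E\xi\xi^T\preceq\epsilon I,\qquad \|T\|_{L^{q/2}}\le C\delta,\qquad \epsilon\le C\delta.\tag{7}$$
By Cauchy–Schwarz, every complex random variable $\phi$ then satisfies
$$\|\sqrt n\,\mathbb E(\phi\xi)\|^2\le\epsilon\,\mathbb E|\phi|^2.\tag{8}$$

**Lemma 1.** *Suppose that $\beta\le1/2$. Then*
$$\sum_j(h_i^T\hat h_j)^2\,\frac{(t_j-\mu_i)^2}{t_j+1}\le2\mu_i\beta^2.\tag{9}$$
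*Let $(x,y)$ be a unit eigenvector of $\mathbf S/\ell$ with eigenvalue $t$, and put $\tilde x=D^{1/2}x$. Then*
$$\|\tilde x\|^2+\|y\|^2\le2(t+1),\qquad |t-\mu_l||x_l|\le\beta\sqrt{2\mu_l(t+1)},\qquad \|y\|^2\le2(t+1)H(t),\tag{10}$$
*where $H(t)=\sum_l\|(t-W)^{-1}b_l\|^2$, and $H=\infty$ on the spectrum of $W$.*

*Proof.* The quadratic form of $\mathbf S/\ell+I$ at any $(x,y)$ is at least
$$(1-\|G-I\|)\|\tilde x\|^2-2\|B\|\|\tilde x\|\|y\|+\|y\|^2.$$
Hence $\mathbf S/\ell+I\succeq\frac12\operatorname{diag}(D,I)$, which gives the first bound in (10). The left side of (9) is $r^T(\mathbf S/\ell+I)^{-1}r$, where
$$r=(\mathbf S/\ell-\mu_i)h_i=\sqrt{\mu_i}\,\big(D^{1/2}(G-I)e_i,\ b_i\big)$$
and $e_i$ is the $i$-th coordinate vector. This gives (9). The other bounds follow from the eigenvector equations
$$(t-\mu_l)x_l=\sqrt{\mu_l}\,\{((G-I)\tilde x)_l+b_l^Ty\},\qquad (t-W)y=B\tilde x.\qquad\square$$

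**Lemma 2.** *Fix $\mathbf Z$ and the $\mu_l$ with $l\ne i$. For every Borel set $\mathcal B\subset(0,\infty)$,*
$$\int_0^\infty\sum_j(h_i^T\hat h_j)^2\,1\{t_j\in\mathcal B\}\,\frac{d\mu_i}{\mu_i}\le\int_{\mathcal B}\frac{dt}t .$$

*Proof.* We have $\mathbf S_D/\ell=Q+\mu_iv_iv_i^T$ with $Q$ free of $\mu_i$. By (3), the sum divided by $\mu_i$ equals $\int_{\mathcal B}t^{-1}\sigma_{\mu_i}(dt)$. Apply spectral averaging. If $v_i=0$, the left side is zero. $\square$

**Lemma 3.** *For finitely many real $s_j$ and $r_j\ge0$, and any $\eta>0$,*
$$\operatorname{Leb}\Big\{t:\sum_j\frac{r_j^2}{(t-s_j)^2}>\eta^2\Big\}\le\frac4\eta\sum_jr_j .$$

*Proof.* The intervals $|t-s_j|\le r_j/\eta$ have total length at most $2\sum r_j/\eta$. Outside them the sum has integral at most $2\eta\sum r_j$. Apply Markov's inequality. $\square$

For the next two lemmas assume $\delta\to0$. Fix $l\le m$, write $z_k=z_{lk}$, and put
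$$\rho=\delta^{q/2},\qquad \omega=\rho^{1-2/p},\qquad K=M\rho^{-1/p},\qquad \Delta=\omega+\delta^2 .$$
Call observation $k$ *large* if $T_k>\tau$ or $|z_k|>K$, and *small* otherwise. The constant $\tau\le1/32$ is chosen below. The inequalities of Markov and Hölder give
$$\mathbb P(\text{large})\le C\rho,\qquad \mathbb E(T;\text{large})\le C\rho,\qquad \mathbb E(z^2;\text{large})\le C\omega.\tag{11}$$

Let $\bar z_k$ and $\bar\xi_k$ equal $z_k$ and $\xi_k$ for small $k$, and zero for large $k$. For complex $\zeta$ with $|\zeta|=1/8$, define
$$A=\sum_k\bar\xi_k\bar\xi_k^T,\qquad \bar b=n^{-1/2}\sum_k\bar z_k\bar\xi_k,\qquad \Omega=\{\|A\|\le1/16\},\qquad g=g(\zeta)=R\bar b,$$
where $R=(\zeta-A)^{-1}$ on $\Omega$ and $R=0$ otherwise. Then $\|R\|\le16$ and $\|g\|\le4K$. A subscript $(k)$ means that observation $k$ is left out. Note that $\Omega\subset\Omega_{(k)}$.

The numbers $n$ and $K$ are bounded by powers of $d$, and $\epsilon\asymp d^{-\alpha_i}$. By (6) we can therefore fix $\tau$ so small that
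$$nK^2\,\mathbb P(\Omega^c)\le\epsilon^4.\tag{12}$$

**Lemma 4.** *Let $\Pi$ be deterministic, with $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi\le Cn\rho/\epsilon$. Uniformly in $\zeta$,*
$$\mathbb E\|\bar b\|^2\le C\Delta^{1/2},\qquad \mathbb E\|\Pi^{1/2}g\|^2\le C(\omega/\epsilon+\epsilon\delta^2).$$
*The same bounds hold when the sums defining $A$ and $\bar b$ run over any fixed subset of the observations.*

*Proof.* Every step below applies to such a subset, with the normalization by $n$ unchanged.

*Step 1: moments.* Let $r=2p/(p-2)$. Hölder's inequality gives $\mathbb E\bar z^2T^2\le M^2\{\mathbb E(T^r;T\le1)\}^{1-2/p}$. This is at most $C\delta^2$ if $r\le q/2$, and at most $C\omega$ otherwise. Since $\mathbb Ez\xi=0$, (8) and (11) bound the truncated mean. Thus
$$\mathbb E\bar z^2T^2\le C\Delta,\qquad \|\sqrt n\,\mathbb E\bar z\bar\xi\|^2\le C\epsilon\omega.\tag{13}$$
It follows that $\mathbb E\|\bar b\|^2\le\mathbb E\bar z^2T+C\epsilon\omega\le C\Delta^{1/2}$. By (7),
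$$\epsilon\,\mathbb E\|\bar b\|^2\le C\Delta.\tag{14}$$
Since $\bar b_{(k)}$ is independent of observation $k$, (7), (13) and (14) give
$$\mathbb E\,\bar b^TA\bar b=\sum_k\mathbb E\big(n^{-1/2}\bar z_kT_k+\bar\xi_k^T\bar b_{(k)}\big)^2\le C\Delta .$$
Now $\zeta g-\bar b1_\Omega=RA\bar b$ and $\|RA\bar b\|^2\le16\,\bar b^TA\bar b$. Therefore
$$\mathbb E\|\zeta g-\bar b1_\Omega\|^2\le C\Delta.\tag{15}$$

*Step 2: the mean of $g$.* Define $\phi_k$ by $1+\phi_k=(1-\bar\xi_k^TR_{(k)}\bar\xi_k)^{-1}$, so that $|\phi_k|\le32\|\bar\xi_k\|^2\le1$. On $\Omega$, the Sherman–Morrison formula gives
$$g=n^{-1/2}\sum_kR_{(k)}\bar\xi_k\bar z_k(1+\phi_k).$$
Off $\Omega$, the left side is zero and the right side has norm at most $C\sqrt nK$.

Let $\mathbb E_k$ integrate over observation $k$ only. By (8) and (13),
$$\|\sqrt n\,\mathbb E_k\{\bar\xi_k\bar z_k(1+\phi_k)\}\|^2\le C\epsilon\Delta.$$
The matrix $R_{(k)}$ is bounded and does not depend on observation $k$. Together with (12), this gives
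$$\|\mathbb Eg\|^2\le C\epsilon\Delta.\tag{16}$$

*Step 3: the variance.* On $\Omega$ we have
$$g-g_{(k)}=R\bar\xi_k\big(n^{-1/2}\bar z_k+\bar\xi_k^Tg_{(k)}\big),$$
and off $\Omega$ we have $\|g-g_{(k)}\|\le4K$. Put $\psi_k=\|\Pi^{1/2}R\bar\xi_k\|^2$. Since $RAR^*\preceq256A$,
$$\psi_k\le8,\qquad \mathbb E\sum_k\psi_k\le256\,\mathbb E\operatorname{tr}(\Pi A)\le Cn\rho.\tag{17}$$

On $\Omega$ write $\zeta g_{(k)}=(\bar b_{(k)}-\mathbb E\bar b_{(k)})+r_k$, where
$$r_k=\mathbb E\bar b_{(k)}+\zeta g_{(k)}-\bar b_{(k)}1_{\Omega_{(k)}}.$$
The vector $r_k$ is independent of observation $k$, and $\mathbb E\|r_k\|^2\le C\Delta$ by (13) and (15). Hence $\sum_k\mathbb E|\bar\xi_k^Tr_k|^2\le C\epsilon\Delta$.

Put $Y_k=\sqrt n\,\bar\xi_k^T(\bar b_{(k)}-\mathbb E\bar b_{(k)})$. The Efron–Stein inequality and (12) now give
$$\mathbb E\|\Pi^{1/2}(g-\mathbb Eg)\|^2\le\frac Cn\sum_k\mathbb E\,\psi_k(K^2+Y_k^2)+C\epsilon\Delta.\tag{18}$$
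Given $\bar\xi_k$, the variable $Y_k$ is a sum of independent centered terms bounded by $K$, with total variance at most $K^2\epsilon\tau\le K^2$. So, by (7) and (14),
$$\mathbb EY_k^4\le4K^2\,\mathbb EY_k^2\le4K^2\epsilon\,\mathbb E\|\bar b_{(k)}\|^2\le CK^2\Delta .$$
Splitting according to whether $Y_k^2\le K^2/\epsilon$ gives
$$\psi_kY_k^2\le\psi_kK^2/\epsilon+8\epsilon Y_k^4/K^2.$$
By (17) and $K^2\rho=M^2\omega$, the right side of (18) is at most $C(\omega/\epsilon+\epsilon\Delta)$. Combining this with (16) proves the lemma. $\square$

**Lemma 5.** *Let $P$ be the spectral projection of $U$ on $(1/4,\infty)$. Then*
$$\operatorname{rank}P=O_p(n\rho),\qquad \|Pv_l\|^2=O_p(\omega+\epsilon^2\delta^2).$$
*Under the assumption of Corollary 2, the term $\epsilon^2\delta^2$ can be omitted. Under condition (i) of Theorem 1, $\beta=o_p(1)$.*

*Proof.* Let $L$ and $S$ be the sets of large and small indices. The matrix $W-A$ has rank at most $|L|$. On $\Omega$ this gives $\operatorname{rank}P\le|L|$, and $\mathbb E|L|\le Cn\rho$.

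By (11), the part of $v_l$ on $L$ has squared norm $O_p(\omega)$. Let $\bar v$ be its part on $S$. For any vector $y$ supported on $S$,
$$\|Py\|\le4\|PUy\|\le4\|U_{LS}\,y\|+4\|PU_{SS}\,y\|,$$
where the blocks of $U$ are padded with zeros. On $\Omega$ we have $\|U_{SS}\|\le1/16$, so iteration gives
$$\|P\bar v\|\le\sum_{j\ge0}4^{j+1}\|U_{LS}U_{SS}^j\bar v\|=\sum_{j\ge0}4^{j+1}\|\Xi_L^TA^j\bar b\|.$$
Here $\Xi_L$ consists of the large columns of $\Xi$. By Cauchy's formula, $A^j\bar b$ is the average of $\zeta^{j+1}g(\zeta)$ over the circle $|\zeta|=1/8$. Hence $\|P\bar v\|1_\Omega$ is at most the average of $\|\Xi_L^Tg(\zeta)\|$ over that circle.

If $k$ is large, then $g=g_{(k)}$, and $g_{(k)}$ is independent of observation $k$. Put $\Pi=\epsilon^{-1}n\,\mathbb E(\xi\xi^T;\text{large})$. By (7) and (11), this matrix satisfies the hypotheses of Lemma 4. Therefore
$$\mathbb E\|\Xi_L^Tg\|^2=\epsilon\,\mathbb E\|\Pi^{1/2}g_{(1)}\|^2\le C(\omega+\epsilon^2\delta^2).\tag{19}$$
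This proves the bound on $\|Pv_l\|$.

Under the assumption of Corollary 2, Hölder's inequality gives $\|\Pi\|\le C\omega$. Since $\mathbb E\|g_{(1)}\|^2\le C$, the left side of (19) is then at most $C\omega$.

Finally, $\bar b=o_p(1)$ by Lemma 4, and
$$\mathbb E\|b_l-\bar b\|\le\sqrt n\,\mathbb E(|z|T^{1/2};\text{large})\le C(n\rho\omega)^{1/2}.$$
This tends to zero under (i), because $\rho\omega=\delta^{q(1-1/p)}$. Also $G-I=o_p(1)$ by the law of large numbers, since the summands are bounded in $L^{p/2}$ and $p/2>1$. $\square$

**Proof of Theorem 1 and Corollary 2.** The lemmas do not use the ordering of the spikes. By Fubini's theorem, it suffices to fix $a_0$ and the $a_l$ with $l\ne i$, and to give $\mu_i$ the density $1/(\mu\log2)$ on $[1,2]$.

Condition (i) implies $\delta\to0$. Lemma 5 and (9) give $t_J-\mu_i=o_p(1)$. In particular $t_J\in[1/2,3]$ with probability tending to one.

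Let $U$ have eigenvalues $s_j$ and orthonormal eigenvectors $\varphi_j$. Off the spectrum of $W$,
$$H(t)=\sum_{l\le m}\sum_j\frac{s_j(\varphi_j^Tv_l)^2}{(t-s_j)^2}.$$
For $t\in[1/2,3]$, the terms with $s_j\notin(1/4,4]$ sum to at most $16\sum_l\|b_l\|^2=o_p(1)$. For the other terms, Lemma 5 gives
$$\sum_{j:\,1/4<s_j\le4}s_j^{1/2}|\varphi_j^Tv_l|\le2(\operatorname{rank}P)^{1/2}\|Pv_l\|=O_p\big(\{n\rho(\omega+\epsilon^2\delta^2)\}^{1/2}\big).$$
This is $o_p(1)$ by (i) and (ii). In Corollary 2 it is $o_p(1)$ by (i) alone.

By Lemma 3, for each $\eta>0$ the set $\mathcal B=\{t\in[1/2,3]:H(t)>\eta\}$ has measure $o_p(1)$. It does not depend on $\mu_i$. Lemma 2 therefore gives
$$\mathbb P(t_J\in\mathcal B)\le\frac2{\log2}\,\mathbb E\operatorname{Leb}(\mathcal B)\to0 .$$
Thus $H(t_J)=o_p(1)$.

Apply (10) to $\hat h_J=(x,y)$. The last bound gives $y=o_p(1)$. For $l\ne i$, the number $\mu_l$ tends to $0$, tends to $\infty$, or is a constant that almost surely differs from $\mu_i$. In each case the middle bound gives $x_l=o_p(1)$. Hence $(h_i^T\hat h_J)^2\to1$. Then $J=j_i$ with probability tending to one, and (4) follows. $\square$

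**Proof of Corollary 1.** Since $n\le d$, we have $d^{-\alpha_i}\le\delta_i$. The quantity in (ii) is thus at most $n\delta_i^{q/2+4}$, and $q/2+4\ge q(1-1/p)$ when $q(1-2/p)\le8$. In cases (a) and (b), condition (i) reads $n\delta_i^3\to0$ and $n\delta_i^{3/2}\to0$ respectively. $\square$

**Proof of Theorem 2.** Let $i'$ be the last index with $\alpha_{i'}=\alpha_i$. The hypotheses hold for every $l\le i'$. By (3) and (4), with suitable signs,
$$\|\hat u_{j_l}-v_l\|=o_p(1)\qquad(l\le i'),\tag{20}$$
and $j_1<\dots<j_{i'}$ with probability tending to one. Hölder's inequality gives $\mathbb E|z_{lk}|\ge M^{-p/(p-2)}>\theta$. By (20) and the law of large numbers, all of $j_1,\dots,j_{i'}$ are retained with probability tending to one.

We next show that every other $j$ with $\hat\lambda_j\ge\lambda_i/2$ is deleted. Given $a$, take $\ell=\lambda_i$. The following estimates are uniform over these $j$. Writing $\hat h_j=(x,y)$, we have
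$$t_j^{1/2}\hat u_j=\sum_{l\le m}\tilde x_lv_l+\Xi^Ty.\tag{21}$$
For $l\le i'$, orthogonality and (20) give $v_l^T\hat u_j=o_p(1)$. Multiplying (21) by $v_l^T$ and using (10),
$$|\tilde x_l|\le t_j^{1/2}|v_l^T\hat u_j|+\beta\sqrt{2(t_j+1)}=o_p(1)\,t_j^{1/2}.$$
For $l>i'$ we have $|\tilde x_l|\le\mu_l^{1/2}\to0$.

Let $\sigma_k$ be independent random signs. Symmetrization, the contraction principle (Boucheron et al., 2013, Chapter 11) and (7) give
$$\mathbb E\sup_{\|y\|\le1}n^{-1/2}\sum_k|\xi_k^Ty|\le\sqrt\epsilon+2n^{-1/2}\,\mathbb E\Big\|\sum_k\sigma_k\xi_k\Big\|\le\sqrt\epsilon+C\sqrt\delta\to0 .$$
By (21), $n^{-1/2}\sum_k|\hat u_{jk}|=o_p(1)$ uniformly. Hence $\hat\jmath_i=j_i$ with probability tending to one.

The score error equals $\|(\hat\lambda_{j_i}/\lambda_i)^{1/2}\hat u_{j_i}-v_i\|^2$, which tends to zero by (4) and (20). $\square$

**Proof of Theorem 3.** Work along a subsequence on which $\kappa_d$ is bounded away from zero, taking the whole sequence if $\kappa_d\to\infty$. On it $n\delta^{q/2}\to\infty$. For the remaining $d$, and for small $d$, let $\mathbf Z$ consist of independent signs. Write $a=a_1$ and $\ell=d^\alpha$.

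*Step 1: the laws.* Choose an orthonormal basis $f_0,\dots,f_{d-2}$ of the noise space with $|f_r^Th_s|\le\sqrt{2/(d-1)}$, for example the discrete cosine basis. Put
$$d_1=\lfloor d\,\delta^{q/2-1}/4\rfloor,\qquad d_2=d-2-d_1,\qquad \rho_0=\frac{d_1}{n\ell},\qquad N=n\rho_0 .$$
Then $\rho_0\sim\delta^{q/2}/4$ and $N\to\infty$. Split $\{1,\dots,d-2\}$ into sets $I_1$ and $I_2$ of sizes $d_1$ and $d_2$.

An observation has noise $w=z_0f_0+w'$ and is of one of four types. Let $\sigma,\sigma'$ be random signs, $V$ standard exponential, and $r_1,r_2$ uniform on $I_1,I_2$. These variables and the type are independent.

| Type | Probability | $w'$ | $\sigma'(z_1,z_0)$, design 1 | $\sigma'(z_1,z_0)$, design 2 |
|---|---|---|---|---|
| long | $\rho_0$ | $\sigma\sqrt{n\ell V}f_{r_1}$ | $(\rho_0^{-1/p},\,0)$ | $(0,\,(2\rho_0)^{-1/2})$ |
| $+$ | $1/4$ | $2\sigma\sqrt{d_2}f_{r_2}$ | $(0,\,2)$ | $(\sqrt2,\,1)$ |
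| $-$ | $1/4$ | $0$ | $(2(1-\rho_0^{1-2/p})^{1/2},\,0)$ | $(\sqrt2,\,-1)$ |
| zero | $1/2-\rho_0$ | $0$ | $(0,0)$ | $(0,0)$ |

Use design 1 when the first term of (5) is at least the second, and design 2 otherwise.

In both designs $(z_1,w)$ has mean zero and identity covariance, and $\|z_1\|_{L^p}\le3$. The coordinates $h_s^Tw$ are bounded by $C(1+\sqrt{V/\delta})$ on long observations, because $\rho_0d\ge N\ge1$. They are bounded by $C$ otherwise. So (2) holds with $M$ depending only on $q$.

*Step 2: the position of $t_J$.* In both designs $\mathbb E\|b_1\|^2=\mathbb Ez_1^2T\to0$. Hence
$$\sum_j(h_1^T\hat h_j)^2(t_j-a)^2=a^2(\|v_1\|^2-1)^2+a\|b_1\|^2=o_p(1),$$
so $t_J-a=o_p(1)$.

Let $a$ have density $f$. Given $\varepsilon>0$, choose $C_\varepsilon$ so that, with probability at least $1-\varepsilon$, we have $2/C_\varepsilon\le a\le C_\varepsilon/2$ and $af(a)\le C_\varepsilon$. By Lemma 2, every Borel set $\mathcal B$ determined by $\mathbf Z$ satisfies
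$$\mathbb P(t_J\in\mathcal B)\le\varepsilon+o(1)+C_\varepsilon^2\,\mathbb E\operatorname{Leb}\big(\mathcal B\cap[1/C_\varepsilon,C_\varepsilon]\big).\tag{22}$$

Call a long observation *single* if no other long observation has the same $r_1$. The expected number of long observations that are not single is at most $N^2/d_1=N/\ell$. So there are $N(1+o_p(1))$ single observations, and their $V_k$ are independent exponentials. Put
$$\Gamma(t)=N^{-2}\max_{k\text{ single}}\frac{V_k}{(t-V_k)^2}.$$
At any fixed $t>0$, the nearest such $V_k$ is at distance $O_p(1/N)$, so $1/\Gamma(t)=O_p(1)$. Applying (22) to the sets $\{\Gamma<\eta\}$ with $\eta$ small, and using Fubini's theorem, gives
$$1/\Gamma(t_J)=O_p(1).\tag{23}$$

*Step 3: the angle.* Let $\Theta$ be the acute angle between $\hat h_J$ and $h_1$. Put $x=h_1^T\hat h_J$ and $y_r=f_r^T\hat h_J$. If $k$ is single with $r_1=r$, the eigenvector equation along $f_r$ reads
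$$(t_J-V_k)\,y_r=\sigma_k\sqrt{V_k/n}\,\big(\sqrt a\,z_{1k}x+\ell^{-1/2}z_{0k}y_0\big).$$
By (22), with probability tending to one $t_J$ differs from every $V_k$. Since $\tan^2\Theta\ge y_r^2/x^2$, we obtain
$$\tan^2\Theta\ge a\,\Gamma(t_J)\,n\rho_0^{2-2/p}\ \ \text{(design 1)},\qquad \tan^2\Theta\ge\Gamma(t_J)\,\frac{Ny_0^2}{2\ell x^2}\ \ \text{(design 2)}.\tag{24}$$

For design 2 we need a lower bound on $|y_0|$. Let $v_0=n^{-1/2}(z_{01},\dots,z_{0n})^T$, and let $U'$ be the Gram matrix of the vectors $(n\ell)^{-1/2}w_k'$. Then
$$\mathbf S_D/\ell=av_1v_1^T+\ell^{-1}v_0v_0^T+U'.$$
Put $F_{0l}(t)=v_0^T(t-U')^{-1}v_l$ for $l=0,1$. By (22), $t_J$ avoids the spectrum of $U'$ with probability tending to one. Solve the dual eigenvector equation for $\hat u_J$ and multiply by $v_0^T$. Since $x=(a/t_J)^{1/2}v_1^T\hat u_J$ and $y_0=(\ell t_J)^{-1/2}v_0^T\hat u_J$, this gives
$$\{1-F_{00}(t_J)/\ell\}\,y_0=\sqrt{a/\ell}\;F_{01}(t_J)\,x.\tag{25}$$

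The identity of Boole (1857) states that $\operatorname{Leb}\{t:|\sum r_j/(t-s_j)|>\eta\}=2\sum r_j/\eta$ for $r_j\ge0$. Hence $\operatorname{Leb}\{|F_{00}|>\ell\}=2\|v_0\|^2/\ell$. By (22), $|F_{00}(t_J)|\le\ell$ with probability tending to one.

The matrix $U'$ is block diagonal with respect to the types. Let $U_+$ be its block of type $+$, and let $v_\pm$ be the parts of $v_1$ of type $\pm$. By (6) with $\tau=4\delta$, we have $\|U_+\|=o_p(1)$. For $t>\|U_+\|$,
$$\sqrt2\,F_{01}(t)=v_+^T(t-U_+)^{-1}v_+-\frac{\|v_-\|^2}t\ge\frac{\|v_+\|^2-\|v_-\|^2}t+\frac{v_+^TU_+v_+}{t^2}.$$
In design 2 the second term of (5) is bounded away from zero, so $n\delta^2\to\infty$. Thus $\|v_+\|^2-\|v_-\|^2=O_p(n^{-1/2})=o_p(\delta)$.

The diagonal terms of $v_+^TU_+v_+$ sum to $(2d_2/d)\,\delta\,(1+o_p(1))$, where $d_2/d\ge3/4-o(1)$. The off-diagonal terms have a sum with mean zero and variance $O(\delta^2/d)$. So $F_{01}(t_J)\ge\delta/(2t_J^2)$ with probability tending to one. By (24) and (25), with probability tending to one,
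$$\tan^2\Theta\ge\frac{a\,\Gamma(t_J)}{32\,t_J^4}\cdot\frac{N\delta^2}{\ell^2}\qquad\text{(design 2)}.$$

*Step 4: conclusion.* By (23) and the choice of design, $\cot^2\Theta=O_p(1/\kappa_d)$ in both cases. Given the data, $J=j_1$ with probability $\cos^2\Theta_1$. Hence $\Theta_1\to0$ would force $\Theta\to0$, which is impossible. If $\kappa_d\to\infty$, then $\mathbb E\cos^4\Theta_1\le\mathbb E\cos^2\Theta\to0$. $\square$

**Proof of Corollary 3.** Here $\delta\sim d^{1-\alpha-\gamma}\to0$. The stated inequality says that both terms of (5) tend to zero. Apply Theorems 1 and 3. $\square$

**Proof of Theorem 4.** Use design 1 with $p=\infty$, the same $d_1$, and two changes. First, take $\ell=\lambda_1$, so that $\rho_0=d_1/(n\lambda_1)\asymp\delta^{q/2}$. Second, take $V=1+\sqrt{\rho_0}\,Y$, where $Y$ has the semicircle law on $[-2,2]$. The covariance and (2) are checked as before, and $N=n\rho_0\to\infty$.

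The span of $h_1$ and the $f_r$ with $r\in I_1$ is invariant under $\mathbf S$, and each such $f_r$ is an eigenvector of $W$. Let $W_r$ be its eigenvalue. The Schur complement formula gives
$$\frac1{h_1^T(\zeta-\mathbf S/\ell)^{-1}h_1}=\zeta-\|v_1\|^2-\sum_{r\in I_1}\frac{(f_r^Tb_1)^2}{\zeta-W_r}.$$
Set $\zeta=1+\sqrt{\rho_0}\,\eta$ with $\operatorname{Im}\eta>0$, and let $s(\eta)=\mathbb E(\eta-Y)^{-1}$. The single observations contribute to the sum
$$\sum_{k\text{ single}}\frac{V_k}{n\sqrt{\rho_0}\,(\eta-Y_k)}=\sqrt{\rho_0}\,\{s(\eta)+o_p(1)\}.$$
Every other occupied $r$ has $W_r\ge3/2$. Since $\mathbb E\|b_1\|^2=\rho_0$, these indices contribute $O_p(\rho_0)$. Also $\|v_1\|^2-1=O_p(n^{-1/2})=o_p(\sqrt{\rho_0})$.

Consider the conditional law of $(t_J-1)/\sqrt{\rho_0}$ given the data. Its Stieltjes transform converges in probability to $1/\{\eta-s(\eta)\}=s(\eta)$. So this law converges weakly, in probability, to the semicircle law. The limit has no atoms, and therefore $\max_j(h_1^T\hat h_j)^2\to0$ in probability. $\square$
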